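# Sharp $L^p$ Risk Bounds for Density Deconvolution over Besov Balls under Severely Ill-Posed Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Liu (2013) bounded the $L^p$ risk of estimating a density $f$ in a Besov ball $B^s_{r,q}(L)$ from a sample of $f*\varphi$, when $|\hat\varphi(t)|$ decays like $e^{-c|t|^\alpha}$. We work under slightly weaker noise conditions and assume $s':=s-(1/r-1/p)_+>0$. For $1<p<\infty$, we find the minimax risk over the whole ball up to a factor $1+o(1)$. The constant is the value of an extremal problem that does not involve the noise. For densities supported in an interval of length $M$ and unknown position, we find the minimax rate for $1\le p<\infty$. When $\alpha>1$, it is $(\ln\ln n/\ln n)^{s'}$, which is faster than Li and Liu's bound and, for $s\ge1/r$, is out of reach of linear estimators. One estimator, depending only on $\varphi$, attains all these rates. If $p>1$, $r\le p$, $s>1/r$, and $\varphi$ obeys a further condition met by all symmetric stable laws, we obtain the sharp constant on the compactly supported class as well.

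## 1. Introduction and Preliminary

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\epsilon$. The density $f$ of $X$ is to be estimated, and the noise $\epsilon$ is independent of $X$ and has a known density $\varphi$.

Exponential decay of $\hat\varphi$ leads to logarithmic rates [1]. Wavelet estimators were studied by Pensky and Vidakovic [2] and Fan and Koo [3] for $L^2$ risk, and by Lounici and Nickl [4] for $L^\infty$ risk. Li and Liu [5] obtained the order $(\ln n)^{-s'/\alpha}$ for $L^p$ risk. Their upper bound needs a moment condition and, for $r>p$, a bounded support, whereas their lower bound concerns the whole ball.

Sharp constants were found by Efromovich [6] for $L^2$ risk and circular data, and by Butucea and Tsybakov [7] for supersmooth densities under $L^2$ and pointwise risks. Meister [8] discovered that a bounded support allows $\hat f$ to be extrapolated, which speeds up the $L^2$ estimation of Sobolev densities. The scale $\ln\ln n/\ln n$ goes back to that work and also occurs for Gaussian mixing distributions [9]. Unbounded supports are known to slow down $L^p$ estimation with no noise [10] or moderately ill-posed noise [11]. This paper determines the minimax rates on both classes of [5], and the sharp constants in the ranges given in (3) and (5) below.

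Write $\hat u(t)=\int u(x)e^{-itx}dx$ and $u_\Omega(x)=\Omega u(\Omega x)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $A\sim B$ means $A/B\to1$. Let $s=m+\gamma$ with an integer $m\ge0$ and $\gamma\in(0,1]$. We use the Besov norm of [5]:
$$\|u\|_{srq}=\|u\|_W+[u],\qquad [u]=\big\|t^{-\gamma}\omega(u^{(m)},t)\big\|_{L^q((0,\infty),dt/t)},\qquad \omega(u,t)=\sup_{|h|\le t}\|\Delta_h^2u\|_r .$$
Here $\|u\|_W=\|u\|_r+\|u^{(m)}\|_r$, read as $\|u\|_r$ if $m=0$. The parts of $[u]$ taken over $(0,t)$ and $(t,\infty)$ are written $[u]_{<t}$ and $[u]_{>t}$.

Let $B(L)$ be the set of densities with $\|f\|_{srq}\le L$. Let $B(L,M)$ consist of those that vanish outside some interval of length $M$. Throughout, $1\le r,q\le\infty$, $1\le p<\infty$ and $s'>0$. We assume $L>1$ if $r=1$. Whenever $B(L,M)$ appears, we assume that it has a member of norm less than $L$. Put
$$\theta=\begin{cases}0,&r\le p,\\ \dfrac{1/p-1/r}{1-1/r},&r>p,\end{cases}\qquad \nu=s'(1-\theta),\qquad L_0=\begin{cases}L,&r>1,\\L-1,&r=1.\end{cases}$$
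Also put $L_M=\sup_{f\in B(L,M)}\Lambda(f)$, where $\Lambda(f)=((L-\|f\|_W)^q-[f]^q)^{1/q}$ for $q<\infty$ and $\Lambda(f)=L-\|f\|_W$ for $q=\infty$. Thus $L_0$ and $L_M$ measure how much of the norm is available to high frequencies.

Fix real even Schwartz functions $K,\Phi$ whose Fourier transforms are supported in $[-1,1]$, with $\hat K=1$ on $[-1/2,1/2]$ and $0\le\Phi\le1=\Phi(0)$.

**Lemma 1.** *Let $u\in B^s_{r,q}(\mathbb R)\cap L^1$ and $\Omega\ge1$.*

(i) *$\|u-u*K_\Omega\|_r\lesssim[u]\Omega^{-s}$ and $\|u-u*K_\Omega\|_p\lesssim\|u\|_1^\theta[u]^{1-\theta}\Omega^{-\nu}$.*

(ii) *If $\|u^{(j)}\|_r\le A\Omega^{j-s}$ for $0\le j\le m+2$, then $\|u\|_{srq}\lesssim A$.*

(iii) *If $0\le\chi\le1$ and $\|\chi^{(j)}\|_\infty\le\eta\le1$ for $1\le j\le m+2$, then $[\chi u]\le[u]+C\eta^{\gamma/2}\|u\|_{srq}$.*

*Proof.* The first bound in (i) is Jackson's inequality. The second follows from Nikol'skii's inequality on dyadic blocks if $r\le p$ (see [12]), and from Hölder's inequality between $L^1$ and $L^r$ if $r>p$. For (ii), use $\omega(u^{(m)},t)\le A\Omega^{-\gamma}\min(4,\Omega^2t^2)$.

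For (iii), expand $(\chi u)^{(m)}$ into products $vw$ with $v=\chi^{(j)}$, $w=u^{(m-j)}$, and use
$$\Delta_h^2(vw)=v(\cdot+2h)\Delta_h^2w+2(\Delta_hv)(\cdot+h)\Delta_hw+(\Delta_h^2v)w.$$
The first term contributes at most $[u]$ for $j=0$, and $O(\eta\|u\|_{srq})$ for $j\ge1$. For $|h|\le t$, the other terms have $L^r$ norm
$$\lesssim\big(\eta t^{1+\gamma/2}1_{t\le1}+\min(\eta t^2,1)\big)\|u\|_{srq},$$
and so contribute $O(\eta^{\gamma/2}\|u\|_{srq})$. □

Our constant is a radius of information, a notion from optimal recovery [13] whose use for sharp statistical constants is familiar from [14]. For $F\subset L^p$, let $\operatorname{rad}F=\inf_{g\in L^p}\sup_{u\in F}\|u-g\|_p$ and $[F]=\sup_{u\in F}[u]$. Call $F\subset B^s_{r,q}(\mathbb R)\cap L^1$ *admissible* if $[F]<\infty$, its members are nonnegative, and their Fourier transforms agree on $(-1,1)$. The members then have a common integral $\|F\|_1$. For $p>1$, let $\kappa=\kappa(s,r,q,p)$ be the least constant such that
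$$\operatorname{rad}F\le\kappa\,\|F\|_1^\theta\,[F]^{1-\theta}\quad\text{for all admissible }F.\tag{1}$$
Lemma 1(i), with the common centre $u*K$, shows $\kappa<\infty$. The pair $\Phi(x)(1\pm\cos3x)$ shows $\kappa>0$.

**Lemma 2.** *Let $p>1$. If the transforms agree on $(-\Omega,\Omega)$ instead of $(-1,1)$, then (1) holds with $\kappa\Omega^{-\nu}$ in place of $\kappa$. Moreover, $\kappa$ is unchanged if (1) is restricted to finite sets of Schwartz functions.*

*Proof.* The dilation $u\mapsto u(\cdot/\Omega)$ multiplies $\operatorname{rad}F$, $\|F\|_1$ and $[F]$ by $\Omega^{1/p}$, $\Omega$ and $\Omega^{1/r-s}$. This gives the first claim.

Closed balls of $L^p$ are weakly compact, so $\operatorname{rad}F$ is the supremum of the radii of the finite subsets of $F$. Given a finite $F$, convolve its members with a narrow Gaussian density and multiply them by $\Phi(\cdot/D)$, with $D$ large. The results are nonnegative Schwartz functions, close in $L^p$ to the original ones, whose transforms agree for $|t|<1-1/D$. Their integral is at most $\|F\|_1$, and their seminorms are at most $[F]+o(1)$ by Lemma 1(iii). A dilation by a factor tending to $1$ makes the set admissible. □

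Let $E_\eta=\{\sin z:|\operatorname{Im}z|\le\eta\}$, a filled ellipse with foci $\pm1$.

**Lemma 3** (Bernstein, see [15, Chapter 8]). *A polynomial $P$ of degree at most $N$ satisfies $\max_{E_\eta}|P|\le e^{N\eta}\max_{[-1,1]}|P|$. If $G$ is analytic on $E_\eta$, then some such $P$ satisfies*
$$\max_{[-1,1]}|G-P|\le2(e^\eta-1)^{-1}e^{-N\eta}\max_{E_\eta}|G|.$$

For $\alpha=1$ we need the conformal map of an ellipse onto a strip (compare [16]). Given $a,c>0$, let $\mathsf k=\tanh(\pi a/2c)$. Let $\mathsf K,\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $\mathsf k$ and $\sqrt{1-\mathsf k^2}$, and put
$$Z_{a,c}(\sin z)=\frac{2c}{\pi}\operatorname{artanh}\Big(\mathsf k\operatorname{sn}\Big(\frac{2\mathsf Kz}{\pi};\mathsf k\Big)\Big),\qquad\rho_{a,c}=\frac{\pi\mathsf K'}{2\mathsf K}.$$
The function sn maps the rectangle $(-\mathsf K,\mathsf K)\times(0,\mathsf K')$ onto the upper half-plane. By reflection, $Z_{a,c}$ maps the interior of $E_{\rho_{a,c}}$ conformally onto $\{|\operatorname{Im}x|<c\}$, and $[-1,1]$ onto $[-a,a]$. Differentiating and using $|\operatorname{cn}|\le\operatorname{dn}$ on $\mathbb R$ gives
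$$\Big|\frac d{dz}Z_{a,c}(\sin z)\Big|\le Z'_{a,c}(0)\quad(z\in\mathbb R),\qquad\rho_{a,c}Z'_{a,c}(0)=\frac{2c\,\mathsf k\mathsf K'}{\pi}.\tag{2}$$

We now list the noise conditions. Here $\alpha,c>0$, and $p_0$ is the standard Cauchy density.

(A1) $\hat\varphi$ has no zeros, and $|\hat\varphi(t)|\ge e^{-(c+o(1))|t|^\alpha}$ as $|t|\to\infty$.

(A2) $\hat\varphi$ is locally absolutely continuous for large $|t|$, and $|\hat\varphi(t)|+|\hat\varphi'(t)|\le e^{-(c-o(1))|t|^\alpha}$ a.e.

(A3) If $\alpha\le1$, then $p_0*\varphi\lesssim\varphi$. If $\alpha>1$, then $\int(\varphi^{(k)})^2/\varphi\le k^{(2/\alpha+o(1))k}$ as $k\to\infty$.

Condition (C3) of [5] implies (A1), and (C1), (C2) there imply (A2).

Every symmetric stable law, including the Cauchy and Gaussian ones, satisfies all three conditions. For $\alpha\le1$, (A3) follows from $\varphi(y)\asymp(1+|y|)^{-1-\alpha}$. For $N(0,\sigma^2)$, the integral equals $k!\sigma^{-2k}$. For $1<\alpha<2$, the law is a normal scale mixture with $E\sigma^{-2k}=C^k\Gamma(1+2k/\alpha)/k!$, and the integral is convex in $\varphi$.

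Put $T_n=(\ln n/2c)^{1/\alpha}$ and
$$\Omega_n(M)=\begin{cases}T_n,&\alpha<1,\\[2pt] \dfrac{\pi\ln n}{4c\,\mathsf k\mathsf K'}\ \text{ with }\mathsf k=\tanh\dfrac{\pi M}{4c},&\alpha=1,\\[8pt] \dfrac{\alpha\ln n}{(\alpha-1)M\ln\ln n},&\alpha>1.\end{cases}$$
Let $R_n(\mathcal F)=\inf_{f_n}\sup_{f\in\mathcal F}(E\|f_n-f\|_p^p)^{1/p}$. Under (A1) and (A2) we prove
$$R_n(B(L))\sim\kappa L_0^{1-\theta}\,T_n^{-\nu}\qquad(p>1),\tag{3}$$
$$R_n(B(L,M))\asymp\Omega_n(M)^{-s'}\qquad(p\ge1),\tag{4}$$
and, if (A3) holds too,
$$R_n(B(L,M))\sim\kappa L_M\,\Omega_n(M)^{-s'}\qquad(p>1,\ r\le p,\ s>1/r).\tag{5}$$
Section 2 constructs the estimators. Section 3 proves the matching lower bounds and a bound for linear estimators. Section 4 discusses $\kappa$ and the cases left open.

## 2. Upper Bound

Let $l_n=\ln\ln n$, $\varepsilon_n=n^{-1/2}e^{l_n^2}$, $\delta_n=e^{-l_n^{3/2}}$ and $\tau=T_n/\ln n$. Call a quantity *negligible* if it is $O((\ln n)^{-k})$ for every $k$. Define
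$$\|g\|_{(n)}^2=\int_{-T_n}^{T_n}|g(t)|^2dt+\sum_{|j|\le\ln n}|g(j\tau)|^2,\qquad e_n(t)=\frac1n\sum_{j=1}^ne^{-itY_j}.$$
Enumerate as $\mu_1,\mu_2,\dots$ the finitely supported probability measures with rational atoms and weights. Let $I$ be the least $i$ with $\|e_n-\hat\varphi\hat\mu_i\|_{(n)}\le2\varepsilon_n$, or $1$ if there is none. Let $\mathcal U$ be the set of all probability measures $\mu$ with $\|\hat\varphi(\hat\mu-\hat\mu_I)\|_{(n)}\le3\varepsilon_n$. We use two estimators.

* $f_n^A=\mu_I*K_{\widetilde\Omega}$. Here $\widetilde\Omega$ is the largest integer $\Omega\in[1,(\ln n)^{1+1/\alpha}]$ such that $\|\hat\mu-\hat\mu'\|_{L^2(-\Omega,\Omega)}\le\delta_n$ for all pairs $\mu,\mu'\in\mathcal U$, or $1$ if there is none. This estimator depends only on the data and $\varphi$.
* For $p>1$, $f_n^C$ is the centre of a smallest $L^p$ ball containing $\mathcal U\cap B(L)$, or $0$ if that set is empty. It does not depend on $M$.

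Both are functions of $I$, hence measurable. Since $E|e_n(t)-\hat\varphi(t)\hat f(t)|^2\le1/n$, the event $\mathcal G=\{\|e_n-\hat\varphi\hat f\|_{(n)}\le\varepsilon_n\}$ fails with negligible probability, uniformly in $f$. The losses of both estimators are bounded by a power of $\ln n$, so it suffices to bound them on $\mathcal G$. The $\mu_i$ are weakly dense, so on $\mathcal G$ we have $f\in\mathcal U$, and every $\mu\in\mathcal U$ satisfies
$$\|\hat\varphi(\hat\mu-\hat f)\|_{(n)}\le6\varepsilon_n.\tag{6}$$

The next lemma is the main step. It assumes nothing about the support of $\mu$ and uses positivity instead. For resolution gained from positivity in another setting, see [17].

**Lemma 4.** *Assume (A1), and fix $\zeta\in(0,1)$ and $\beta,M>0$. For large $n$, every density $f$ and probability measure $\mu$ obeying (6) have the following properties.*

(i) *$\|\hat\mu-\hat f\|_{L^2(-\Omega,\Omega)}\le\delta_n/2$ for $\Omega=\zeta T_n$.*

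(ii) *If $f$ vanishes outside $[x_0-M/2,x_0+M/2]$, then the same bound holds for $\Omega=\zeta\Omega_n(M)$, and $\mu\{|x-x_0|\ge(\ln n)^\beta\}\le e^{-\beta l_n^2}$.*

*Proof.* Part (i) holds because $|\hat\varphi(t)|\ge n^{-\zeta^\alpha/2-o(1)}$ for $|t|\le\zeta T_n$.

For (ii), translate so that $x_0=0$, and put $a=M/2$, $R=(\ln n)^\beta$ and $k=\lceil l_n\rceil$. The function $H(x)=\big(1-\frac{\sin(x/R)}{x/R}\big)^k$ is nonnegative, at least $7^{-k}$ for $|x|\ge R$, and at most $(a/R)^{2k}$ on $[-a,a]$. Also, $H-1$ is the Fourier transform of a function supported in $[-1,1]$ and bounded by $2^kR$. By (6),
$$\mu\{|x|\ge R\}\le7^k\big((a/R)^{2k}+C2^kR\varepsilon_n\big)\le e^{-\beta l_n^2}.$$
This proves the tail bound for every $\beta$, and finishes the case $\alpha<1$. Let $\alpha\ge1$.

*Step 1: a change of variable.* We find real functions $v$ and $0<w\le1$ on $\mathbb R$, an even integer $N\gtrsim\ln n/l_n$, constants $a_0,\varepsilon,\eta,\beta_0\in(0,1)$, and a function $Z$ analytic on $E_\eta$, with three properties.

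(a) $|v|\le a_0$ on $[-a,a]$, and $|\int P(v)w\,d(\mu-f)|\le n^{-\varepsilon/3}\max_{[-a_0,a_0]}|P|$ whenever $\deg P\le N$.

(b) If $|x|\le(\ln n)^{\beta_0}$, then $1-w(x)\le e^{-l_n^2}$. If also $|v(x)|\le1$, then $Z(v(x))=x$.

(c) $\zeta\Omega_n(M)\max_{E_\eta}|\operatorname{Im}Z|\le(1-\varepsilon)N\eta$.

Take $b>a$ close to $a$, and $\varepsilon,\eta$ small. In checking (a), let $\max_{[-a_0,a_0]}|P|=1$.

For $\alpha>1$ we use a substitution of the type in [18]:
$$v(x)=\frac{\sin\tau x}{b\tau},\quad Z(v)=\frac{\arcsin(b\tau v)}\tau,\quad w=1,\quad a_0=\frac ab,\quad N\sim(1-\varepsilon)a\,\Omega_n(M).$$
Then $P(v(x))=\sum_{|j|\le N}c_je^{ij\tau x}$, and Lemma 3 gives $|c_j|\le(2/a\tau)^N=n^{(1-\varepsilon)/2+o(1)}$. Since $N\tau=o(T_n)$, (6) gives $|\hat\mu-\hat f|(j\tau)\le n^{-1/2+o(1)}$ for $|j|\le N$. This proves (a). Property (b) holds for $\beta_0<1-1/\alpha$. Property (c) follows from $\max_{E_\eta}|\operatorname{Im}Z|\to b\sinh\eta$ and $\zeta<1$.

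For $\alpha=1$, take $c'>c$ close to $c$, and put
$$Z=Z_{b,c'},\quad v=Z^{-1},\quad a_0=v(a),\quad w(x)=e^{-\sigma^2x^2},\quad\sigma=e^{-l_n^2}.$$
Let $\rho'$ be least such that $a_0^{-1}E_{\rho_{b,c'}}\subset E_{\rho'}$, and let $N\sim(1-\varepsilon)\ln n/(2\rho')$. By Lemma 3, $|P(v)|\le e^{N\rho'}$ on the strip $|\operatorname{Im}x|<c'$. Shifting the contour bounds the Fourier transform of $P(v)w$ by $C\sigma^{-1}e^{N\rho'-c'|t|}$. Now use (6) and $e^{-c'|t|}/\hat\varphi\in L^2$ for $|t|\le T_n$, and $|\hat\mu-\hat f|\le2$ elsewhere. This gives
$$\Big|\int P(v)w\,d(\mu-f)\Big|\lesssim\sigma^{-1}e^{N\rho'}(\varepsilon_n+e^{-c'T_n})=n^{-\varepsilon/2+o(1)},$$
which is (a). Property (b) is clear. By (2), $\max_{E_\eta}|\operatorname{Im}Z|\le(Z'(0)+O(\eta))\eta$ and $\Omega_n(M)=\ln n/(2\rho_{a,c}Z'_{a,c}(0))$. Since $\rho'Z'(0)\to\rho_{a,c}Z'_{a,c}(0)$ as $(b,c')\to(a,c)$, (c) holds too.

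*Step 2: positivity.* The Chebyshev polynomial $C_N$ is at least $-1$ on $\mathbb R$, because $N$ is even. Property (a) gives $\int C_N(v/a_0)w\,d\mu\le2$, so the integral over $\{|v|>1\}$ is at most $3$. Put $\mathcal J(v)=|v|+\sqrt{v^2-1}$. For $|v|>1$ we have $C_N(v/a_0)\ge\frac12\mathcal J(v/a_0)^N\ge\frac12a_0^{-N}\mathcal J(v)^N$. Therefore
$$\int_{|v|>1}\mathcal J(v)^Nw\,d\mu\le6a_0^N.\tag{7}$$

*Step 3: extrapolation.* Let $|t|\le\zeta\Omega_n(M)$. By (c) and Lemma 3, some $P$ of degree at most $N$ is within $Ce^{-\varepsilon N\eta}\le1$ of $e^{-itZ}$ on $[-1,1]$. Hence $|e^{-itx}-P(v(x))|$ is at most

* $Ce^{-\varepsilon N\eta}$ on $\{|v|\le1,\ |x|\le(\ln n)^{\beta_0}\}$, a set containing $[-a,a]$;
* $3\mathcal J(v)^N$ on $\{|v|>1\}$;
* $3$ elsewhere.

Together with (a), (b), (7) and the tail bound, this yields
$$|\hat\mu(t)-\hat f(t)|\lesssim n^{-\varepsilon/3}+e^{-\varepsilon N\eta}+a_0^N+e^{-\beta_0l_n^2}.$$
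Integration in $t$ completes the proof. □

**Theorem 5.** *Under (A1),*
$$\sup_{f\in B(L)}E\|f_n^A-f\|_p^p\lesssim T_n^{-\nu p}\quad(p>1),\qquad\sup_{f\in B(L,M)}E\|f_n^A-f\|_p^p\lesssim\Omega_n(M)^{-s'p}\quad(p\ge1).$$

*Proof.* Suppose $\|\hat\mu-\hat f\|_{L^2(-\Omega,\Omega)}\le\delta_n$ with $1\le\Omega\le(\ln n)^{1+1/\alpha}$, and put $e=(\mu-f)*K_\Omega$. Then $\|e\|_1\lesssim1$ and $\|e\|_\infty\lesssim\delta_n\sqrt\Omega$. Hence, for $p>1$,
$$\|(\mu-f)*K_\Omega\|_p\ \text{ is negligible.}\tag{8}$$
In the situation of Lemma 4(ii), (8) also holds for $p=1$. Indeed, the uniform bound handles $|x-x_0|\le2\ln n$. The rest of the integral is $\lesssim\mu\{|x-x_0|\ge\ln n\}+\int_{|y|\ge\ln n}|K|$.

On $\mathcal G$, Lemma 4 gives $\widetilde\Omega\ge\lfloor T_n/2\rfloor$, and $\widetilde\Omega\ge\lfloor\Omega_n(M)/2\rfloor$ if $f\in B(L,M)$. By (8), it remains to bound $\|f-f*K_{\widetilde\Omega}\|_p$, which Lemma 1(i) does. For $f\in B(L,M)$ and $r>p$, apply that lemma in $B^s_{p,q}$, where $B(L,M)$ is bounded by Hölder's inequality. □

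To reach the constants, we show that (1) tolerates small disagreements between the transforms.

**Lemma 6.** *Let $p>1$, $\Omega\to\infty$, and $\delta=O(\Omega^{-k})$ for every $k$. Let $F=F(\Omega)$ consist of functions $g\ge0$ with $\|g\|_1\le1$, $\|g\|_{srq}\lesssim1$ and $[g]\le L'+o(1)$, uniformly. Suppose any two of their transforms differ by at most $\delta$ in $L^2(-\Omega,\Omega)$. Then $\limsup\Omega^\nu\operatorname{rad}F\le\kappa L'^{\,1-\theta}$.*

*Proof.* Fix $f\in F$ and a large constant $A$. Let $\psi$ be the convolution of $p_0$ with the Fejér density. Then $\psi(x)\asymp(1+x^2)^{-1}$ and $\operatorname{supp}\hat\psi\subset[-1,1]$. Put
$$S=\{f*\psi>\Omega^{-A}\},\qquad S^+=S+[-\Omega^A,\Omega^A],\qquad\chi=1_{S^+}*\psi_{1/\Omega}.$$
Since $f*\psi\gtrsim\Omega^{-3A}$ on $S^+$, we have $\|\chi\|_1\lesssim\Omega^{3A}$. Moreover, $0\le\chi\le1$, $\operatorname{supp}\hat\chi\subset[-1,1]$, $\|\chi^{(j)}\|_\infty\lesssim\Omega^{-j}$, and $1-\chi\lesssim\Omega^{1-A}$ on $S$.

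For $g\in F$, outside $S$,
$$|g*K_{\Omega^2}|\lesssim\Omega^2\,g*\psi\le\Omega^2(f*\psi+C\delta)\lesssim\Omega^{2-A}.$$
Also $\|g*K_{\Omega^2}\|_1\lesssim1$. Lemma 1(i) gives $\|g\|_p\lesssim1$ and $\|g-g*K_{\Omega^2}\|_p\lesssim\Omega^{-2\nu}$. For $A$ large, it follows that
$$\|(1-\chi)g\|_p\lesssim\Omega^{1-A}+\Omega^{-2\nu}+\Omega^{(2-A)(1-1/p)}=o(\Omega^{-\nu}).\tag{9}$$

Fix $\zeta<1$, and choose $K$ so that also $\hat K=1$ on $[-\zeta,\zeta]$. Take $\delta'=C\delta\sqrt\Omega\ge\sup_g\|(g-f)*K_\Omega\|_\infty$, and define
$$g^\sharp=\chi\cdot\big(g-(g-f)*K_\Omega+\delta'\big)=\chi\cdot(g-g*K_\Omega)+\chi\cdot(f*K_\Omega+\delta').$$
The first form shows $g^\sharp\ge0$. The second shows that the transforms of all $g^\sharp$ agree for $|t|<\zeta\Omega-1$.

The function $g^\sharp-\chi g$ has spectrum in $[-\Omega-1,\Omega+1]$ and $L^1$ norm at most $2\delta'\|\chi\|_1$. By the Bernstein and Nikol'skii inequalities, its $L^1$, $L^p$ and Besov norms are $O(\Omega^{-k})$ for every $k$. Thus $\|g^\sharp\|_1\le1+o(1)$, and $[g^\sharp]\le L'+o(1)$ by Lemma 1(iii). Apply Lemma 2 to $\{g^\sharp\}$, use (9), and let $\zeta\uparrow1$. □

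**Theorem 7.** *Assume (A1) and $p>1$. Then*
$$\sup_{f\in B(L)}\big(E\|f_n^C-f\|_p^p\big)^{1/p}\le(\kappa+o(1))L_0^{1-\theta}T_n^{-\nu}.$$
*If also $r\le p$ and $s>1/r$, then for every $M$,*
$$\sup_{f\in B(L,M)}\big(E\|f_n^C-f\|_p^p\big)^{1/p}\le(\kappa+o(1))L_M\Omega_n(M)^{-s'}.$$

*Proof.* Take any sequence $f_{(n)}$ of true densities in the class. Let $F_n$ be the set of $g\in B(L)$ satisfying (6) with $\mu=g$ and $f=f_{(n)}$. On $\mathcal G$, the loss is at most $\operatorname{rad}F_n$. Since $[F_n]\le L_0$, Lemmas 4(i) and 6 give the first claim as $\zeta\uparrow1$.

For the second, translate the supports into $[-M/2,M/2]$. Because $s>m$ and $s>1/r$, compact embedding lets us pass to a subsequence with $f_{(n)}\to f_\infty$ in $\|\cdot\|_W$ and uniformly. Fatou's lemma gives $f_\infty\in B(L,M)$.

By (8) with exponent $r$ and Lemma 1(i), $\sup_{g\in F_n}\|g-f_{(n)}\|_r\to0$. Interpolation with the bounded Besov norms yields
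$$\eta_n:=\sup_{g\in F_n}\big(\|g-f_\infty\|_W+\|g-f_\infty\|_\infty\big)\to0.$$
If $q=\infty$, then $[F_n]\le L-\|f_\infty\|_W+\eta_n\le L_M+o(1)$, and Lemmas 4(ii) and 6 finish the proof.

Let $q<\infty$. For fixed $t>0$ we have $[g-f_\infty]_{>t}=O(\eta_n)$, and therefore
$$[g]_{<t}^q\le(L-\|g\|_W)^q-[g]_{>t}^q=\Lambda(f_\infty)^q+[f_\infty]_{<t}^q+o(1).$$
Letting $t\downarrow0$ shows $\sup_{g\in F_n}[g-f_\infty]\le L_M+o(1)$. Choose $\psi\in C_c^\infty$ with $\psi\ge0$ and $\psi=1$ on $[-M/2,M/2]$. The functions $g-f_\infty+\eta_n\psi$ are nonnegative, have integral $o(1)$, and have seminorm at most $L_M+o(1)$. They have the same mutual differences and the same radius as $F_n$. Apply Lemmas 4(ii) and 6 to them. □

*Remark 8.* For $\alpha>1$, Theorem 5 improves the rate of Theorem 3 in [5] on $B(L,M)$ for all $p,r,q$ and $s'>0$. Under Gaussian noise, $(\ln n)^{-s'/2}$ becomes $(\ln\ln n/\ln n)^{s'}$. Like the estimator of [5], $f_n^A$ needs no knowledge of the smoothness or the support. For $r\le p$ and $p>1$, our theorems also remove the moment condition of [5] on $B(L)$.

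## 3. Lower Bound

We prepare four lemmas and then prove three theorems.

**Lemma 9.** *Let $f_1,\dots,f_k\in L^p$ be densities depending on $n$, with $k$ fixed, and put $h_i=f_i-f_1$. Suppose that for each $i$, either $n\|h_i*\varphi\|_1\to0$ or $n\int(h_i*\varphi)^2/(f_1*\varphi)\to0$. Then $R_n(\{f_i\})\ge(1-o(1))\operatorname{rad}\{f_i\}$.*

*Proof.* Either condition makes the total variation distances between the sample laws tend to zero [19, Section 2.4]. Let $D\le2\operatorname{rad}\{f_i\}$ be the diameter of $\{f_i\}$. Replacing an estimator $g$ by $f_1$ when $\|g-f_1\|_p>2D$ increases no loss and bounds all losses by $3D$. Then
$$E_i\|g-f_i\|_p\ge E_1\|g-f_i\|_p-o(D)\ge\|E_1g-f_i\|_p-o(D).$$
Maximize over $i$. □

Put $Q(h)=\int(h*\varphi)^2/(p_0*\varphi)$, so that $\|h*\varphi\|_1^2\le Q(h)$. The use of a Cauchy weight follows [4, 5].

**Lemma 10.** *Assume (A2), and let $0<c'<c$. If $\int(1+x^2)h^2<\infty$, then*
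$$Q(h)\lesssim\int\big(|\hat h|^2+|\hat h'|^2\big)e^{-2c'|t|^\alpha}dt.$$

*Proof.* Split $h=h_1+h_2$ with $h_1=h*K_R$, where $R$ is a large constant. The Cauchy–Schwarz inequality gives $(h_1*\varphi)^2\le(p_0*\varphi)\,((h_1^2/p_0)*\varphi)$, so $Q(h_1)\le\int h_1^2/p_0$. Since $p_0*\varphi\gtrsim p_0$, we have $Q(h_2)\lesssim\int(1+y^2)(h_2*\varphi)^2$. Apply Parseval's identity to both integrals, and use (A2) on $|t|\ge R/2$ in the second. □

The next two lemmas concern an interval $[-a,a]$. Put $Z(v)=av$ if $\alpha\ne1$, and $Z=Z_{a,c}$ if $\alpha=1$. Let $d=Z'(0)$ and $j=m+4$. For a smooth $2\pi$-periodic $U$, define $\mathcal SU=0$ outside $(-a,a)$ and
$$\mathcal SU(x)=\frac{d\,(1-v^2)^{j-1/2}}{Z'(v)}\big(U(z)+U(\pi-z)\big),\qquad v=Z^{-1}(x),\quad z=\arcsin v.$$
For a Schwartz function $u$, let $u^\Omega=\mathcal SU$ with $U(z)=\sum_{k\in\mathbb Z}u(\Omega d(z+2\pi k))$.

**Lemma 11.** (i) *$\mathcal SU\in C^{m+3}(\mathbb R)$, and $\|(\mathcal SU)^{(k)}\|_\infty\lesssim\|U\|_{C^k}$ for $k\le m+3$. For every polynomial $P$,*
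$$\int_{-a}^aP(Z^{-1}(x))\,\mathcal SU(x)\,dx=d\int_0^{2\pi}P(\sin z)\cos^{2j}z\;U(z)\,dz.$$

(ii) *If $\hat u=0$ on $(-1,1)$, then $\int P(Z^{-1})u^\Omega=0$ for $\deg P<\Omega d-2j$.*

(iii) *As $\Omega\to\infty$, $u^\Omega(\cdot/\Omega)\to u$ in $W_1^{m+3}(\mathbb R)$, and hence in $L^p$ and $B^s_{r,q}$.*

*Proof.* Each differentiation of $\mathcal SU$ costs at most a factor $(1-v^2)^{-1}$, and $j-1/2>m+3$. This gives the regularity in (i). The substitution $x=Z(\sin z)$ gives the identity. The $k$th Fourier coefficient of the periodization is $\hat u(k/\Omega d)/(2\pi\Omega d)$, which proves (ii).

In (iii), the part $|z|\ge1$ and all terms other than $u(\Omega dz)$ are smaller than any power of $1/\Omega$, together with their derivatives up to order $m+3$. For the remaining term put $x=y/\Omega$. Then $\Omega dz\to y$ and the prefactor tends to $1$, with all derivatives in $y$. For $|z|\le1$ these derivatives are bounded, and $|\Omega dz|\gtrsim|y|$. Dominated convergence applies. □

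**Lemma 12.** *Assume (A2). Let $\zeta>1$ and $N\sim\zeta d\,\Omega_n(2a)$. Let $h$ be bounded and supported in $[-a,a]$, with $\|h\|_1\le2$ and $\int P(Z^{-1})h=0$ for $\deg P\le N$. Then*
$$Q(h)\le n^{-\zeta^{\min(\alpha,1)}+o(1)}.$$
*Under (A3), the same bound holds for $\int(h*\varphi)^2/(f*\varphi)$ whenever the density $f$ satisfies $f\gtrsim1$ on $[-a,a]$.*

*Proof.* Lemma 3, applied to $e^{-itZ}$ and $Ze^{-itZ}$, shows that for fixed $\eta$ (with $\eta<\rho_{a,c}$ if $\alpha=1$),
$$|\hat h(t)|+|\hat h'(t)|\lesssim\min\big\{1,\ \exp\big(-N\eta+|t|\max\nolimits_{E_\eta}|\operatorname{Im}Z|\big)\big\}.\tag{10}$$

If $\alpha<1$, fix $\zeta'<\zeta$ and take $\eta$ small. For $|t|\le\zeta'T_n$, the right side of (10) is exponentially small in $N$, and $N/\ln n\to\infty$. Lemma 10 gives $Q(h)\le n^{-\zeta'^\alpha c'/c+o(1)}$. Let $\zeta'\uparrow\zeta$ and $c'\uparrow c$.

If $\alpha=1$, choose $c'$ between $\max_{E_\eta}|\operatorname{Im}Z|$ and $c$. Then $Q(h)\lesssim e^{-2N\eta}$, where $N\sim\zeta\ln n/(2\rho_{a,c})$. Let $\eta\uparrow\rho_{a,c}$.

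If $\alpha>1$, Taylor's formula gives $|\hat h|+|\hat h'|\le C^N(1+|t|)^{N+1}/N!$. Hence
$$Q(h)\le C^N\,\Gamma\big((2N+3)/\alpha\big)/N!^2=e^{-(2-2/\alpha+o(1))N\ln N}=n^{-\zeta+o(1)}.$$

Now assume (A3). For $\alpha\le1$ we have $f*\varphi\gtrsim f*p_0*\varphi\gtrsim p_0*\varphi$, which suffices. For $\alpha>1$, write $h=H^{(N+1)}$, where $H$ is supported in $[-a,a]$ and $|H|\le2(2a)^N/N!$. The Cauchy–Schwarz inequality for $h*\varphi=H*\varphi^{(N+1)}$ gives
$$\int\frac{(h*\varphi)^2}{f*\varphi}\le\int_{-a}^a\frac{H^2}f\cdot\int\frac{(\varphi^{(N+1)})^2}\varphi\le e^{-(2-2/\alpha+o(1))N\ln N}.\qquad\square$$

**Theorem 13.** *Assume (A2) and $p>1$. Then $R_n(B(L))\ge(\kappa-o(1))L_0^{1-\theta}T_n^{-\nu}$.*

*Proof.* Fix a finite admissible set $F=\{u_i\}$ of nonzero Schwartz functions, $\zeta>1$, $0<L_1<L_0$ and a small $\varepsilon>0$. Put $\Omega=\zeta T_n$. Given an integer $J$, define $A$ by
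$$A(J/\Omega)^{1/r}\Omega^s[F]=L_1.$$
If $r\le p$, take $J=1$, so that $AJ/\Omega\to0$. If $r>p$, take the largest $J$ with $AJ\|F\|_1/\Omega\le1-\varepsilon$. Then $J$ grows like a power of $\Omega$, and $AJ\|F\|_1/\Omega\to1-\varepsilon$.

Put $v_i=Au_i(\Omega\,\cdot)$, $V_i=\sum_{k=1}^Jv_i(\cdot-kD)$ and
$$f_i=V_i+\frac\varepsilon J\sum_{k=1}^Jp_0(\cdot-kD)+\frac\varrho n\,p_0(\cdot/n),$$
where $\varrho\in[0,1]$ makes the integral equal to $1$. It does not depend on $i$.

Let $D\to\infty$ with $n$ fixed. Then $\omega(V_i^{(m)},t)\to J^{1/r}\omega(v_i^{(m)},t)$ locally uniformly in $t$, and it is $O(\min(1,t^2))$ uniformly in $D$. Hence $[V_i]\to J^{1/r}[v_i]\le L_1$. Likewise $\|V_i\|_W\to J^{1/r}\|v_i\|_W=O(\Omega^{-\gamma})$.

For $g\in L^p$, put $\bar g=J^{-1}\sum_kg(\cdot+kD)1_{[-D/2,D/2]}$. Convexity gives $\|V_i-g\|_p\ge J^{1/p}\|v_i-\bar g\|_p-o(1)$ as $D\to\infty$, uniformly in $g$. Thus, for $D=D_n$ large enough,
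$$\operatorname{rad}\{f_i\}\ge(1-o(1))A(J/\Omega)^{1/p}\operatorname{rad}F\sim\frac{\operatorname{rad}F}{\|F\|_1^\theta[F]^{1-\theta}}(1-\varepsilon)^\theta L_1^{1-\theta}\Omega^{-\nu}.\tag{11}$$
The last term of $f_i$ has norm at most $L-L_0+o(1)$. Therefore $\|f_i\|_{srq}\le L_1+\varepsilon\|p_0\|_{srq}+L-L_0+o(1)\le L$.

The inequality $(\sum a_k)^2/\sum b_k\le\sum a_k^2/b_k$ gives
$$\int\frac{((f_i-f_1)*\varphi)^2}{f_1*\varphi}\le\frac{J^2}\varepsilon\,Q(v_i-v_1).$$
The transform of $v_i-v_1$ vanishes on $(-\Omega,\Omega)$. By Lemma 10, the right side is at most $n^{-\zeta^\alpha+o(1)}=o(1/n)$. Apply Lemma 9 and (11). Then let $\varepsilon\downarrow0$, $L_1\uparrow L_0$, $\zeta\downarrow1$, and optimize over $F$ by Lemma 2. □

**Theorem 14.** *Under (A2), $R_n(B(L,M))\gtrsim\Omega_n(M)^{-s'}$. If also (A3) holds, $p>1$ and $r\le p$, then*
$$R_n(B(L,M))\ge(\kappa-o(1))L_M\Omega_n(M)^{-s'}.$$

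*Proof.* We first choose a smooth density $f_0$, supported in $[-M/2,M/2]$ and positive inside, with $\|f_0\|_{srq}<L$ and $\Lambda(f_0)$ as close to $L_M$ as we wish. Start from a near maximizer of $\Lambda$ on that interval, and mix in a little of a member of norm less than $L$. Then compress slightly, mollify, and mix in a little of a smooth density positive inside the interval. Each step raises $\|\cdot\|_W$ and $[\,\cdot\,]$ by arbitrarily little.

Fix $a<M/2$ and $\zeta>1$, and put $\Omega=\zeta\Omega_n(2a)$.

Suppose $r\le p$. Take $F=\{u_i\}$ as in the previous proof, $0<L_1<\Lambda(f_0)$ and $A=L_1\Omega^{1/r-s}/[F]$. By Lemma 11, the nonnegative functions $Au_i^\Omega$ have a common integral $\varrho\to0$. They satisfy $\|Au_i^\Omega\|_W=O(\Omega^{-\gamma})$ and $[Au_i^\Omega]\le L_1+o(1)$. Put
$$f_i=(1-\varrho)f_0+Au_i^\Omega.$$
For $t=\Omega^{-1/2}$, both $[f_0]_{<t}$ and $[Au_i^\Omega]_{>t}$ tend to zero. Hence
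$$\|f_i\|_{srq}\le\|f_0\|_W+\big\|([f_0],L_1)\big\|_{\ell^q}+o(1)<L,$$
so $f_i\in B(L,M)$. Lemma 11(iii) also gives
$$\operatorname{rad}\{f_i\}=\big(L_1\operatorname{rad}F/[F]+o(1)\big)\Omega^{-s'}.$$

By Lemma 11(ii), Lemma 12 applies to $f_i-f_1$. If $\zeta^{\min(\alpha,1)}>2$, the first condition of Lemma 9 holds, and $F=\{\Phi(x)(1\pm\cos3x)\}$ gives the rate. Under (A3), the second condition holds for every $\zeta>1$. Let $\zeta\downarrow1$, $a\uparrow M/2$, $L_1\uparrow\Lambda(f_0)$, and optimize over $f_0$ and $F$ to get the constant.

Suppose $r>p$. Take $U(z)=\cos kz$ with an even integer $k\sim\Omega d$, and put $f_{1,2}=f_0\pm\varepsilon\Omega^{-s}\mathcal SU$. By Lemmas 11(i) and 1(ii), these functions belong to $B(L,M)$ for a small fixed $\varepsilon$. Their $L^p$ distance is $\gtrsim\Omega^{-s}$. Their difference annihilates $P(Z^{-1})$ for $\deg P<k-2j$. Lemmas 12 and 9, with $\zeta$ large, finish the proof. □

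Call an estimator *linear* if it equals $\sum_{i=1}^nG_i(Y_i)$ for nonrandom measurable maps $G_i:\mathbb R\to L^p$, which may depend on $n$ and on all parameters. The estimator of [5] is linear. The next proof adapts the principle that a linear method does no better on a class than on its convex hull [20].

**Theorem 15.** *Assume (A2) and $s\ge1/r$. Then, uniformly over linear estimators $f_n$,*
$$\sup_{f\in B(L,M)}E\|f_n-f\|_p\gtrsim(\ln n)^{-s'/\alpha}.$$

*Proof.* Denote the supremum by $R$, and assume $R\le1$. Let $\Omega=\zeta T_n$ and $h=\Psi'$, where
$$\Psi(x)=\begin{cases}\Omega^{-s-1}\Phi(x)\sin3\Omega x,&r\ge p,\\ \Omega^{1/r-s-1}\Phi(\Omega x)\sin3\Omega x,&r<p.\end{cases}$$
Then $\|h\|_p\asymp\Omega^{-s'}$, and $\hat h$ is supported in $\{2\Omega\le|t|\le4\Omega\}$. For a large fixed $\zeta$, Lemma 10 gives $\|h*\varphi\|_1\le n^{-2}$.

Choose $w$ of norm one in the dual of $L^p$ with $\langle h,w\rangle=\|h\|_p$. Put $\xi_i=\langle G_i,w\rangle$ and $\xi=\sum_i\xi_i$. For $f\in B(L,M)$,
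$$\Big|\int\xi\,(f*\varphi)-\langle f,w\rangle\Big|\le R,\qquad\int|\xi|\,(f*\varphi)\lesssim n.\tag{12}$$
The second bound holds because independence and Jensen's inequality give $E|\xi_i(Y_i)-E\xi_i(Y_i)|\le2R$.

Applying that bound to all translates of the density $f_0$ above shows $\sup_z\int_z^{z+1}|\xi|\lesssim n$. Since $h*\varphi=h*\varphi*K_{8\Omega}$,
$$\Big|\int\xi\,(h*\varphi)\Big|\lesssim n\Omega\,\|h*\varphi\|_1\le\Omega/n.\tag{13}$$

Take a smooth partition of unity $\sigma_k=\sigma(\cdot-kM/4)$, $k\in\mathbb Z$, with $\operatorname{supp}\sigma\subset[-M/4,M/4]$. Put $h_k=(\Psi\sigma_k)'$ and $c_k=(1+k^2)^{-1}$. Then $\sum h_k=h$ and $\int h_k=0$. Lemma 1(ii) and $s\ge1/r$ give $\|h_k\|_{srq}+\|h_k\|_\infty\lesssim c_k$. Hence $f_0(\cdot-kM/4)\pm\varepsilon h_k/c_k\in B(L,M)$ for a small fixed $\varepsilon$, and (12) yields
$$\Big|\int\xi\,(h_k*\varphi)-\langle h_k,w\rangle\Big|\le Rc_k/\varepsilon.$$
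Since $|h_k|\lesssim c_kf_0(\cdot-kM/4)$, the second bound in (12) justifies summing over $k$. With (13), we obtain $\|h\|_p\lesssim R+\Omega/n$. □

*Remark 16.* Theorems 5, 7, 13 and 14 prove (3)–(5). For $r>p>1$ and $\alpha>1$, the order $(\ln n)^{-s/\alpha}$ of [5] is the minimax rate on neither class. The rate on $B(L)$ is slower, since $\nu<s$, and the rate on $B(L,M)$ is faster.

*Remark 17.* For $\alpha>1$ and $s\ge1/r$, Theorems 5 and 15 show that the optimal rate on $B(L,M)$ requires a nonlinear estimator. The conclusion of Remark 10 in [5] therefore does not hold on that class. Theorem 15 uses the freedom in the position of the support. Theorem 14 does not, so (4) and (5) remain true when the position is known.

## 4. Concluding Remarks

In (3) and (5), the noise enters only through the frequencies $T_n$ and $\Omega_n(M)$. A bounded support leaves the frequency unchanged for $\alpha<1$, multiplies it by $\pi/(2\mathsf k\mathsf K')>1$ for $\alpha=1$, and raises its order for $\alpha>1$. In the last case the scale $c$ drops out: every Gaussian noise gives $\Omega_n(M)=2\ln n/(M\ln\ln n)$.

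The constant $\kappa$ depends on the choice of Besov norm, and we have no closed form for it in general. All proofs apply unchanged to the equivalent norm with $\omega(u,t)=\|\Delta_t^2u\|_r$. For that norm and $p=r=q=2$,
$$[u]^2=\frac{C_\gamma}{2\pi}\int|t|^{2s}|\hat u(t)|^2dt,\qquad C_\gamma=\int_0^\infty\big(2\sin(t/2)\big)^4t^{-2\gamma-1}dt,$$
and $\kappa=C_\gamma^{-1/2}$. Indeed, projection onto the frequencies in $(-1,1)$ gives the upper bound. The pairs $\Phi(x/D)(1\pm\cos\zeta x)$, with $D\to\infty$ and then $\zeta\downarrow1$, give the lower bound.

Some cases remain open here. On $B(L,M)$ we obtain the rate but not the constant when $r>p$, $s\le1/r$ or $p=1$. We do not treat $p=1$ with unbounded support, where some tail condition is needed even without noise [10]. Finally, our estimators serve to identify the minimax risk, and we have not studied their efficient computation.

## References

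[1] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Annals of Statistics*, vol. 19, pp. 1257–1272, 1991.

[2] M. Pensky and B. Vidakovic, "Adaptive wavelet estimator for nonparametric density deconvolution," *Annals of Statistics*, vol. 27, pp. 2033–2053, 1999.

[3] J. Fan and J.-Y. Koo, "Wavelet deconvolution," *IEEE Transactions on Information Theory*, vol. 48, pp. 734–747, 2002.

[4] K. Lounici and R. Nickl, "Global uniform risk bounds for wavelet deconvolution estimators," *Annals of Statistics*, vol. 39, pp. 201–231, 2011.

[5] R. Li and Y. Liu, "Wavelet optimal estimations for density functions under severely ill-posed noises," *Abstract and Applied Analysis*, Article ID 260573, 2013.

[6] S. Efromovich, "Density estimation for the case of supersmooth measurement error," *Journal of the American Statistical Association*, vol. 92, pp. 526–535, 1997.

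[7] C. Butucea and A. B. Tsybakov, "Sharp optimality in density deconvolution with dominating bias. I, II," *Theory of Probability and Its Applications*, vol. 52, 2008.

[8] A. Meister, "Deconvolving compactly supported densities," *Mathematical Methods of Statistics*, vol. 16, pp. 63–76, 2007.

[9] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Annals of Statistics*, vol. 48, pp. 1981–2007, 2020.

[10] A. Goldenshluger and O. Lepski, "On adaptive minimax density estimation on $\mathbb R^d$," *Probability Theory and Related Fields*, vol. 159, pp. 479–543, 2014.

[11] O. Lepski and T. Willer, "Oracle inequalities and adaptive estimation in the convolution structure density model," *Annals of Statistics*, vol. 47, pp. 233–287, 2019.

[12] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

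[13] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[14] D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: solution via optimal recovery," *Probability Theory and Related Fields*, vol. 99, pp. 145–170, 1994.

[15] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[16] N. Hale and L. N. Trefethen, "New quadrature formulas from conformal maps," *SIAM Journal on Numerical Analysis*, vol. 46, pp. 930–948, 2008.

[17] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *Journal of the Royal Statistical Society B*, vol. 54, pp. 41–81, 1992.

[18] D. Kosloff and H. Tal-Ezer, "A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction," *Journal of Computational Physics*, vol. 104, pp. 457–469, 1993.

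[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Annals of Statistics*, vol. 18, pp. 1416–1437, 1990.
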